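\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SU}{\mathbf{SU}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}

\title{Sharp Bounds on the Number of Inertial Channels for Dual-IMU Relative Pose-Velocity Estimation on Open Sets of Motions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many of the twelve channels of two Inertial Measurement Units (IMUs) are needed to estimate the pose and velocity of a vehicle relative to a moving target. The sensors are bias-free, the omitted channels are unknown signals, and an estimator is only asked to work on some nonempty open set of motions. With relative position measurements, the minimum is nine channels for convergence, ten for a finite noise gain, and eleven for a smooth time-invariant observer with bounded state. An exact linear time-varying embedding, such as the $\R^{15}$ model of Melis, Bouazza, Berkane and Hamel, needs all twelve. This holds in every finite dimension, even locally and with output-dependent coefficients. With bearing measurements, the four numbers are ten, ten, eleven and twelve. A finite gain or a smooth observer allows only gyroscopes of the observing vehicle to be omitted. The bounds are attained by a nine-channel observer that differentiates exact data, a ten-channel estimator near a rotating formation, and an eleven-channel Riccati observer. The latter converges locally exponentially for generic motions whose line of sight avoids the omitted axis.
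\end{abstract}

\section{Introduction}

Relative pose estimation supports tasks in which one vehicle, the body, must follow or reach another, the target. When both carry an IMU, twelve inertial signals drive the relative dynamics, and six of them must be transmitted by the target. A designer needs to know which of these signals can be left out or lost to a fault. For an observer that uses all twelve, the answer also measures how far its sensing assumptions can be weakened.

\citet{Melis2026} embed the dual-IMU dynamics in a linear time-varying (LTV) system on $\R^{15}$. Under excitation conditions, they obtain a globally exponentially convergent Riccati observer from relative position or bearing measurements. Embeddings of this kind were used for attitude estimation by \citet{Batista2012} and are developed on general groups by \citet{Liu2025}. The dual-IMU problem also has a closed-form solution for bearings \citep{Martinelli2018} and an observability analysis with biases \citep{Lai2024}. These dual-IMU results assume two complete IMUs.

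Reduced inertial sensing has been studied for a single vehicle through unknown-input observability \citep{Martinelli2014,Martinelli2022}. Observability does not settle the question considered here. An unobservable state may still be estimated asymptotically, while an observable one may be recoverable only by differentiating the data. For linear systems these distinctions are due to \citet{Hautus1983}. In the dual-IMU problem, the noncommutativity of rotations creates further ones. The minimal numbers of channels turn out to be the following, where the first three requirements are imposed on some nonempty open set of motions.

\begin{center}
\begin{tabular}{lcc}
\hline
Requirement (Definition~\ref{def:req}) & Position & Bearing\\
\hline
(R1) Convergence on exact data & 9 & 10\\
(R2) Finite noise gain & 10 & 10\\
(R3) Smooth time-invariant observer with bounded state & 11 & 11\\
(R4) Exact LTV embedding & 12 & 12\\
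\hline
\end{tabular}
\end{center}

This work makes three contributions: (i) lower bounds for (R1)--(R3) that hold on every open set of motions, however well excited, (ii) a proof that the embedding method of \citet{Melis2026} cannot spare any channel, whatever the finite dimension of the ambient space, and (iii) estimators that attain the bounds with nine, ten and eleven channels. The last two estimators are local. For (R2)--(R4), we identify all the admissible choices of sensors.

Section~\ref{sec:prelim} fixes the notation and recalls the standard results used later. Section~\ref{sec:problem} presents the model and the four requirements. Section~\ref{sec:lower} states the lower bounds, and Section~\ref{sec:design} gives the matching estimators and the main theorem. Section~\ref{sec:examples} discusses two examples, and Section~\ref{sec:conclusions} concludes. The proofs are collected in the Appendix.

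\section{Preliminary Material}\label{sec:prelim}

\subsection{Notation}

The Euclidean norm of a vector, a matrix or a tuple of these is written $|\cdot|$. The standard basis of $\R^3$ is $e_1,e_2,e_3$, and $u_\times$ is the matrix of $x\mapsto u\times x$. The dot product is extended bilinearly to $\CC^3$. For a smooth curve $x$, we set $x^{[\ell]}=(x,\dot x,\dots,x^{(\ell)})$ and $\|x\|_\ell=\max_{j\le\ell}\sup_t|x^{(j)}(t)|$. We repeatedly use the identity
\begin{equation}\label{eq:recover}
(n\cdot u)\,\omega=(n\cdot\omega)\,u+n\times(\omega\times u),
\end{equation}
which recovers $\omega$ from $n\cdot\omega$ and $\omega\times u$ when $n\cdot u\neq0$.

The field generated over $\R$ by a tuple $x$ and all its time derivatives is written $\R\langle x\rangle$. An element is \emph{differentially transcendental} over such a field if it satisfies no nontrivial polynomial differential equation with coefficients in the field. Differential transcendence bases exist, can be obtained by completing any independent family, and all have the same cardinality. A finitely generated extension is differentially algebraic exactly when its ordinary transcendence degree is finite \citep[Chapter II]{Kolchin1973}.

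\subsection{Uniform Observability and Riccati Bounds}

\begin{definition}[Uniform observability]
A bounded continuous pair $(A(t),C(t))$ is \emph{uniformly observable} if, for some $\delta,\mu>0$, all solutions of $\dot x=Ax$ satisfy $\int_t^{t+\delta}|Cx|^2\,ds\ge\mu|x(t)|^2$ for every $t\ge0$.
\end{definition}

For such a pair, the solution of
\begin{equation}\label{eq:riccati}
\dot P=AP+PA^\top-PC^\top CP+I,\qquad P(0)=I,
\end{equation}
satisfies $p_1I\preceq P\preceq p_2I$, where $p_1,p_2>0$ depend only on $\delta$, $\mu$ and the bounds on $A$ and $C$; see, e.g., \citet{Hamel2017}. By Gr\"onwall's inequality, uniform observability persists, with $\mu$ halved, under uniformly small perturbations of the pair.

\section{Problem description}\label{sec:problem}

Let $Q_B,Q_T\in\SO(3)$ be the attitudes of the body and the target. Let $r=p_B-p_T$ be their relative position and $w$ the specific acceleration of the target, both in an inertial frame. Under uniform gravity, two complete bias-free IMUs measure
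\[
\Omega_\times=Q_B^\top\dot Q_B,\qquad a_B=Q_B^\top(\ddot r+w),\qquad
\omega_{T\times}=Q_T^\top\dot Q_T,\qquad a_T=Q_T^\top w .
\]
The state to be estimated is $X=(R,\xi,\nu)=(Q_T^\top Q_B,\,Q_B^\top r,\,Q_B^\top\dot r)$. As in \citet{Melis2026}, it obeys
\begin{equation}\label{eq:dyn}
\dot\xi=-\Omega\times\xi+\nu,\qquad
\dot\nu=-\Omega\times\nu+a_B-R^\top a_T,\qquad
\dot R=-\omega_{T\times}R+R\Omega_\times .
\end{equation}
The output is either the position $y=\xi$ or the bearing $y=b:=\xi/|\xi|$.

A \emph{motion} is a smooth curve $m=(Q_B,Q_T,r,w)$ on $[0,\infty)$ with $\inf|r|>0$ and $\|m\|_\ell<\infty$ for all $\ell$. These norms define the topology on motions. No constraint is placed on the absolute positions. Perturbations are written
\[
m\oplus v=(e^{\alpha_\times}Q_B,\ e^{\beta_\times}Q_T,\ r+x,\ w+\varpi),\qquad v(t)=(\alpha,\beta,x,\varpi)(t)\in\R^{12}.
\]

A \emph{suite} assigns a fixed subspace of $\R^3$ to each of $\Omega,a_B,\omega_T,a_T$. Its \emph{channels} are the components of these vectors along orthonormal bases of the subspaces. An \emph{omitted axis} is a unit vector orthogonal to the corresponding subspace. The \emph{data} $d(t)$ consist of the channels and $y(t)$. We call the six accelerometers and the three target gyroscopes the \emph{core}.

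An \emph{estimator} is any map from data records on $[0,t]$ to estimates $\hat X(t)$. It may be tailored to the set of motions on which it has to work.

\begin{definition}[Estimation requirements]\label{def:req}
A suite satisfies (R1), (R2) or (R3) if there are a nonempty open set $\cU$ of motions and an estimator with the corresponding property below.
\begin{itemize}
\item[(R1)] For each motion in $\cU$, exact data give $|\hat X(t)-X(t)|\to0$.
\item[(R2)] There are $\gamma,\epsilon_0>0$ such that, for each motion in $\cU$ and $\epsilon\in[0,\epsilon_0]$, every continuous record within uniform distance $\epsilon$ of the exact data gives $\limsup|\hat X-X|\le\gamma\epsilon$.
\item[(R3)] Property (R1) holds, and the estimator has the form $\dot\chi=F(\chi,d)$, $\hat X=H(\chi,d)$. Here $F$ and $H$ are smooth, $\chi(0)\in\R^N$ is fixed, and $\chi$ is bounded along each motion in $\cU$.
\end{itemize}
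A suite satisfies (R4) if there is a smooth map $\Phi$ from a nonempty open set of states to some $\R^N$ such that $(\Phi,y)$ is injective and
\begin{equation}\label{eq:ltv}
\tfrac{d}{dt}\Phi(X)=A(d)\Phi(X)+B(d)
\end{equation}
along \eqref{eq:dyn}, for all these states and all $(\Omega,a_B,\omega_T,a_T)$ in a nonempty open set. The functions $A$ and $B$ are arbitrary.
\end{definition}

Openness expresses that the omitted signals are unknown: they may be known approximately, but obey no exact model. The complete suite satisfies (R4) with $\Phi=(\xi,\nu,\operatorname{vec}R^\top)$. Up to a known change of frame, this is the model of \citet{Melis2026}, whose observer has the form required in (R3). Each requirement is preserved when channels are added or when the bearing is replaced by the position.

\section{Lower Bounds}\label{sec:lower}

\subsection{Arbitrary estimators}

\begin{lemma}[Convergence]\label{lem:conv}
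Consider a suite with at most eight channels and position output, or at most nine channels and bearing output. Every nonempty open set of motions contains two motions with identical data on $[0,\infty)$ whose states satisfy $\limsup|X-X'|>0$.
\end{lemma}
The proof is given in Appendix~\ref{app:conv}.

A motion consists of twelve free functions, and here the data constrain at most eleven. The remaining freedom need not affect $X$, however, since a common acceleration of the vehicles leaves $X$ unchanged. The proof shows that it does affect $X$, except for one family of suites, which is treated separately.

\begin{lemma}[Noise gain]\label{lem:gain}
For either output, a suite satisfying (R2) contains the core and at least one body gyroscope.
\end{lemma}
The proof is given in Appendix~\ref{app:gain}. It uses short maneuvers that change the state much more than they change the data.

\subsection{Smooth observers and linear embeddings}

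\begin{lemma}[Smooth observers]\label{lem:smooth}
For either output, a suite satisfying (R3) contains the core and at least two body gyroscopes.
\end{lemma}
The proof is given in Appendix~\ref{app:smooth}.

The additional obstruction comes from the coning effect \citep{Goodman1958}. Suppose that the axis of a single gyroscope describes a cone of half-angle $\epsilon$ at frequency $f$. Its reading then contains a term of order $f\epsilon^2$, although no rotation accumulates. A smooth observer cannot produce a term growing with $f$ from the other data, so it can be exact only if it ignores the gyroscope to first order.

\begin{lemma}[Linear embeddings]\label{lem:linear}
For either output, only the complete suite satisfies (R4).
\end{lemma}
The proof is given in Appendix~\ref{app:linear}.

The difficult case is that of an omitted body gyroscope. Since $A$ may depend on $y$, the unknown rate can be eliminated by rotating the frame with the measured bearing, as in Section~\ref{sec:eleven}. Lemma~\ref{lem:linear} shows that no finite state augmentation makes the resulting dynamics linear.

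\section{Observer Design}\label{sec:design}

\subsection{Nine channels with position output}

Keep the body IMU. On the target, keep the accelerometers along $e_1,e_2$ and one gyroscope with axis $n$. Exact data determine
\[
\nu=\dot\xi+\Omega\times\xi,\qquad q:=a_B-\dot\nu-\Omega\times\nu=R^\top a_T .
\]
Since $|a_T|=|q|$, they also determine $a_T$ if the sign of $e_3\cdot a_T$ is known. It remains to estimate the rotation about $a_T$. Differentiating $Rq=a_T$ gives $\omega_T\times a_T=R(\dot q+\Omega\times q)-\dot a_T$. By \eqref{eq:recover}, the true attitude is therefore a solution of
\begin{equation}\label{eq:obs9}
\dot{\hat R}=-\hat\omega_\times\hat R+\hat R\Omega_\times,\qquad
\hat\omega=\frac{(n\cdot\omega_T)\,a_T+n\times\big(\hat R(\dot q+\Omega\times q)-\dot a_T\big)}{n\cdot a_T}.
\end{equation}

\begin{lemma}[One target gyroscope]\label{lem:nine}
Consider a motion with $\sup e_3\cdot a_T<0$ and $\inf|n\cdot a_T|>0$. Suppose that, for some $\delta,\mu>0$ and all $t\ge0$,
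\begin{equation}\label{eq:pe9}
\int_t^{t+\delta}\lambda\,ds\ge\mu,\qquad \lambda:=\frac{n\cdot(\omega_T\times a_T)}{n\cdot a_T}.
\end{equation}
Then $\hat R-R$ tends to zero exponentially for all but one $\hat R(0)$ on the circle $\{\hat R\in\SO(3):\hat Rq(0)=a_T(0)\}$. Moreover, (R1) holds on a neighborhood of this motion.
\end{lemma}
The proof is given in Appendix~\ref{app:nine}.

Unlike the usual excitation conditions, \eqref{eq:pe9} has a sign. The error obeys a Riccati equation on the circle, of the type that governs bicycle tracks and the hatchet planimeter \citep{Foote2013}. The sign decides whether the true attitude attracts or repels the other solutions.

\subsection{Ten channels with bearing output}

Keep the core and one body gyroscope with axis $n$. Set $\rho=|\xi|$. When $n\cdot b\ne0$, the first equation of \eqref{eq:dyn} is equivalent, by \eqref{eq:recover}, to
\begin{equation}\label{eq:red}
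\dot\rho=b\cdot\nu,\qquad
\Omega=\frac{(n\cdot\Omega)\,b+n\times\big((I-bb^\top)\nu/\rho-\dot b\big)}{n\cdot b}.
\end{equation}
With the other two equations of \eqref{eq:dyn}, this is a seven-dimensional system for $(R,\rho,\nu)$, driven by $d$ and $\dot b$. No measurement is left to form an innovation, so we look for a motion along which this system is stable by itself.

Choose the body frame so that $n=(0,-1,1)/\sqrt2$, and consider the rigidly rotating formation
\begin{equation}\label{eq:formation}
\begin{gathered}
R=I,\qquad \xi=e_3,\qquad \nu=-e_2,\qquad \Omega=\omega_T=(1,0,1),\\
a_B=(\tfrac12,0,-1),\qquad a_T=(-\tfrac12,0,0),
\end{gathered}
\end{equation}
with $Q_B=Q_T=e^{t\Omega_\times}$.

\begin{lemma}[One body gyroscope]\label{lem:ten}
There are a neighborhood $\cU$ of \eqref{eq:formation} and constants $c,\lambda_0>0$ such that any two motions in $\cU$ satisfy
\begin{equation}\label{eq:iss}
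|X(t)-X'(t)|\le c\,e^{-\lambda_0t}|X(0)-X'(0)|+c\sup_{[0,t]}|d-d'|,\qquad t\ge0 .
\end{equation}
\end{lemma}
The proof is given in Appendix~\ref{app:ten}.

Although $\dot b$ appears in \eqref{eq:red}, no derivative of the data appears in \eqref{eq:iss}. At time $t$, select a motion in $\cU$ whose uniform misfit to the record on $[0,t]$ is within $e^{-t}$ of the infimum, and return its state. Its data are within $2\epsilon+e^{-t}$ of the exact data, so (R2) holds with $\gamma=2c$.

\subsection{Eleven channels and a Riccati observer}\label{sec:eleven}

Omit only one body gyroscope, and choose the body frame so that its axis is $e_1$. For $b\neq\pm e_1$, let $S(b)$ be the rotation about $e_1$ such that $S^\top b=(b_1,0,(1-b_1^2)^{1/2})$. The variables
\[
\bar R=RS,\qquad \bar\xi=S^\top\xi,\qquad \bar\nu=S^\top\nu,\qquad \bar a_B=S^\top a_B
\]
satisfy \eqref{eq:dyn} with the angular velocity $\bar\Omega$ of $Q_BS$. The components $\bar\Omega_2,\bar\Omega_3$ are those of $S^\top\Omega$ and are functions of $d$. The constraint $\bar\xi_2\equiv0$ gives the remaining one:
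\[
\bar\Omega_1=(\bar\Omega_3\bar\xi_1-\bar\nu_2)/\bar\xi_3 .
\]
Hence $Y=(\bar R,\bar\xi_1,\bar\xi_3,\bar\nu)$ obeys a system without unknown inputs on the part $\bar\xi_3>0$ of the product group $\SO(3)\times\R^5$. We write it as
\[
\dot Y=Y\Lambda(Y,d),\qquad b_1=h(Y):=\bar\xi_1/|\bar\xi|,
\]
with $\Lambda$ in the Lie algebra, identified with $\R^8$. Let $A(Y,d)$ and $C(Y)$ be the matrices of its linearization for perturbations $Y\exp\varepsilon$ at fixed $d$. The observer is
\begin{equation}\label{eq:obs11}
\dot{\hat Y}=\hat Y\Big(\Lambda(\hat Y,d)+PC^\top\big(b_1-h(\hat Y)\big)\Big),
\end{equation}
where $P$ solves \eqref{eq:riccati} and $A,C$ are evaluated at $\hat Y$. Undoing the rotation $S(b)$ yields $\hat X$.

Along a motion, put $C_0=C$ and $C_{j+1}=\dot C_j+C_jA$, as in \citet{Silverman1967}. Let $\Delta(t)$ be the determinant with rows $C_0,\dots,C_7$.

\begin{lemma}[Two body gyroscopes]\label{lem:eleven}
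Among the motions with $\inf|e_1\times b|>0$, those satisfying
\begin{equation}\label{eq:pe11}
\inf_{t\ge0}\ \max_{[t,t+\delta]}|\Delta|>0\quad\text{for some }\delta>0
\end{equation}
form an open dense set. Along each of them, the observer \eqref{eq:obs11} converges exponentially from small initial errors, and (R3) holds on a neighborhood of the motion.
\end{lemma}
The proof is given in Appendix~\ref{app:eleven}.

\subsection{Minimal sensor suites}

Section~\ref{sec:examples} exhibits a motion that satisfies the assumptions of Lemma~\ref{lem:nine}. Lemmas~\ref{lem:conv}--\ref{lem:eleven} then give the main result.

\begin{theorem}[Minimal suites]
Consider the bias-free system \eqref{eq:dyn} and the requirements of Definition~\ref{def:req}. The least number of channels in a suite satisfying (R1) is nine with position output and ten with bearing output. For either output, a suite satisfies
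\begin{itemize}
\item[(i)] (R2) if and only if it contains the core and at least one body gyroscope;
\item[(ii)] (R3) if and only if it contains the core and at least two body gyroscopes;
\item[(iii)] (R4) if and only if it contains the core and all three body gyroscopes.
\end{itemize}
\end{theorem}

\section{Examples}\label{sec:examples}

Consider first the turning and heaving ship simulated by \citet{Melis2026}, with $Q_T(0)=I$ and a body that follows it at a fixed offset. With $g=9.81$, its inertial signals are
\[
\omega_T=0.4\,e_3,\qquad a_T=(-0.8,\ 0,\ -g-8\sin2t).
\]
Let the ship carry two horizontal accelerometers and one gyroscope with tilted axis $n=(0,\sin\vartheta,\cos\vartheta)$, where $0<\vartheta<\pi/2$. Then
\[
\lambda(t)=\frac{0.32\tan\vartheta}{g+8\sin2t}>0,\qquad\text{with mean}\quad \frac{0.32\tan\vartheta}{\sqrt{g^2-64}} .
\]
Lemma~\ref{lem:nine} applies, so half of the ship's IMU suffices on exact position data. By Lemma~\ref{lem:gain}, the same suite cannot provide a finite noise gain.

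Consider next the formation \eqref{eq:formation}. The mean of $w$ is $-\Omega/4$. Choose the inertial frame and the units so that this mean balances gravity. The two vehicles can then fly horizontal circles about a common vertical axis. With one body gyroscope and a bearing, every nearby initial value of $(R,\rho,\nu)$ is compatible with exactly the same data, so the state is unobservable. By Lemma~\ref{lem:ten}, range, velocity and attitude are nevertheless recovered asymptotically, with a finite noise gain.

\section{Conclusions}\label{sec:conclusions}

We determined the inertial sensing needed for bias-free dual-IMU relative estimation on open sets of motions. The twelve channels of \citet{Melis2026} are all necessary for an exact LTV embedding. A smooth nonlinear observer can spare exactly one body gyroscope, and an estimator with finite noise gain can spare exactly two. With exact position data, a different suite of nine channels suffices, and no suite of eight does. We do not claim global convergence with ten or eleven channels. Whether it can be achieved under an explicit excitation condition, and how the four numbers change under sensor biases, are left for future work.

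\section{Appendix}

For a fixed perturbation $v$, the symbols $\partial$ and $\partial^2$, without subscript, denote the first and second derivatives at $\epsilon=0$ of a quantity evaluated along $m\oplus\epsilon v$. We write $\mathcal V=C_c^\infty((0,1),\R^{12})$. Lemmas~\ref{lem:repeat}--\ref{lem:flex} are stated and proved in Appendix~\ref{app:tech}.

\subsection{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

After adding channels, we may assume that there are exactly eight (position) or nine (bearing). The suite then contains a gyroscope. It also contains at least three accelerometers, unless it consists of six gyroscopes and two accelerometers with position output.

\emph{At least three accelerometers.} Take a segment $m_*$ from Lemma~\ref{lem:repeat}. Near $m_*(1/2)$, use Cayley parameters for $Q_B$ and $Q_T$, together with $r$ and $w$, as twelve coordinates. Let $K$ be the differential field that they generate. Represent a bearing locally by two ratios of components of $\xi$. Then $d$ consists of eleven elements of $K$, and the entries of $X$ lie in $K$.

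We claim that $K$ is differentially algebraic over $L=\R\langle d,X\rangle$. By \eqref{eq:dyn}, the vectors $\Omega\times\xi$ and $R\Omega-\omega_T$ have entries in $L$. A gyroscope with axis $n$ therefore gives $c\cdot\Omega\in L$, with $c=n$ or $c=R^\top n$. Since $c\cdot\xi$ is a nonzero element of $L$, identity \eqref{eq:recover} shows that $\Omega$ has entries in $L$. So does $a_B-R^\top a_T=\dot\nu+\Omega\times\nu$.

Each accelerometer with axis $n$ now gives $c\cdot a_B\in L$, again with $c=n$ or $c=R^\top n$. Three such vectors $c$ are independent for generic $R$, so $a_B$ and $a_T$ have entries in $L$. The three Cayley parameters of $Q_B$ satisfy a first-order polynomial differential equation over $L$. Adjoining them yields $Q_T=Q_BR^\top$, $r=Q_B\xi$ and $w=Q_Ta_T$, hence all of $K$. This proves the claim.

The differential transcendence degree of $K$ is twelve, and that of $\R\langle d\rangle$ is at most eleven. Some entry of $X$ is therefore differentially transcendental over $\R\langle d\rangle$. Lemma~\ref{lem:flex} gives arbitrarily small $v^\pm\in\mathcal V$ such that the segments $m_*\oplus v^\pm$ have equal data and different states. Inserting $v^+$, respectively $v^-$, in every window of Lemma~\ref{lem:repeat} gives the two motions.

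\emph{Six gyroscopes and two accelerometers.} Replace $Q_T$ by $EQ_T$, where $E\neq I$ is a constant rotation close to $I$. This preserves $\xi$ and the gyroscope readings, and changes $R$ by the constant amount $|E-I|$. It remains to choose a new specific acceleration $w'$ that preserves the accelerometer readings.

If both accelerometers are on the body, take $w'=w$. If both are on the target, take $w'=Ew$. Otherwise, let $N_B=Q_Bn_B$ and $N_T=Q_Tn_T$ be their inertial directions. Provided that $\inf|N_B\times N_T|>0$, take
\[
w'=w+\frac{(N_T-EN_T)\cdot w}{|u|^2}\,u,\qquad u=(I-N_BN_B^\top)EN_T .
\]
Then $N_B\cdot w'=N_B\cdot w$ and $EN_T\cdot w'=N_T\cdot w$, and $w'\to w$ in every norm as $E\to I$.

The proviso can be secured by an arbitrarily small perturbation. On the intervals $[j,j+1]$, the spherical curves $\pm R^\top n_T$ have uniformly bounded length, so their $\kappa$-neighborhoods have area $O(\kappa)$. Given $\eta>0$, there are thus a $\kappa>0$ and rotations $E_j$ of angle at most $\eta$ such that $E_jn_B$ avoids these neighborhoods. For even $j$, replace $Q_B$ by $Q_BE_j$ on $[j,j+1]$, using a fixed cutoff within distance $1/4$ of the interval. Then repeat the construction for odd $j$, with angles smaller than both $\eta$ and $\kappa/2$. The resulting motion has $\inf|N_B\times N_T|>0$. \qed

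\subsection{Proof of Lemma~\ref{lem:gain}}\label{app:gain}

Assume (R2) on $\cU$, apply Lemma~\ref{lem:repeat}, and fix $v\in\mathcal V$. For small $\epsilon$, let $m_\epsilon\in\cU$ carry the perturbation $\epsilon v$ in every window. On the exact data of $m_\epsilon$, the estimate converges to $X_\epsilon$. The same record is a noisy record for $m_0$. Hence
\[
\limsup|X_\epsilon-X_0|\le\gamma\sup|d_\epsilon-d_0| .
\]
All windows are identical, so dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\|\partial X\|_0\le\gamma\|\partial d\|_0$ along $m_*$, for every $v$. By Lemma~\ref{lem:pulse}, the suite contains the core and a body gyroscope. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}

Assume (R3) on $\cU$, and take $m_*,t_j,\ell,\eta$ from Lemma~\ref{lem:repeat}.

\emph{An exact initial state.} Let $(v^i)$ be a sequence that is dense in $\mathcal V$ for $\|\cdot\|_2$. Choose $\epsilon_i>0$ with $\epsilon_i\|v^i\|_{\ell+i}\le\eta$. The family $\mathcal P=\{\epsilon v^i:i\ge1,\ |\epsilon|\le\epsilon_i\}$ is bounded in every norm. Let $E(\chi,v)$ be the largest estimation error on $[0,1]$ when the observer starts from $\chi$ along $m_*\oplus v$. We cap this error at $1$, and set it to $1$ if the solution blows up.

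The state $\chi(t_j)$ depends only on the perturbations in earlier windows. We can therefore choose recursively $v_j\in\mathcal P$ such that
\[
E(\chi(t_j),v_j)\ge\tfrac12\sup_{v\in\mathcal P}E(\chi(t_j),v).
\]
The resulting motion lies in $\cU$. Hence the left side tends to zero, and $\chi(t_j)$ has a limit point $\chi_*$.

Choose $T\in(0,1)$ such that the solution from $\chi_*$ along $m_*$ exists on $[0,T]$. Let $\cH$ map a continuous record on $[0,T]$ to the estimate generated from $\chi_*$. By smooth dependence of differential equations on a Banach-space parameter, $\cH$ is smooth for the uniform norms near the data of $m_*$. By continuity in the initial state, $\cH(d)=X$ along $m_*\oplus\epsilon v^i$ for each $i$ and all small $\epsilon$. Differentiation gives, on $[0,T]$,
\begin{equation}\label{eq:exact}
\cH'\,\partial d=\partial X,\qquad \cH''(\partial d,\partial d)+\cH'\,\partial^2d=\partial^2X .
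\end{equation}
All terms are continuous in $v$ for $\|\cdot\|_2$, so \eqref{eq:exact} holds for every $v\in\mathcal V$.

\emph{First variation.} Since $\cH'$ is bounded, Lemma~\ref{lem:pulse} with $t_0=T/2$ shows that the suite contains the core and a body gyroscope.

\emph{Second variation.} Suppose that there is only one body gyroscope. Write its axis as $n=n_1\times n_2$, with $n_1,n_2$ orthonormal. For $\varphi\in C_c^\infty(0,T)$, take
\[
v=(Q_B\theta,0,0,0),\qquad \theta=\varphi(t)(n_1\cos ft+n_2\sin ft).
\]
The body attitude becomes $Q_Be^{\epsilon\theta_\times}$. Thus $R^\top$, $\xi$, $\nu$ and $a_B$ are multiplied by $e^{-\epsilon\theta_\times}$, and their first two variations are bounded as $f\to\infty$. The angular velocity becomes
\[
e^{-\epsilon\theta_\times}\Omega+\epsilon\dot\theta-\tfrac12\epsilon^2\,\theta\times\dot\theta+O(\epsilon^3).
\]
Since $n\cdot\dot\theta=0$ and $\theta\times\dot\theta=f\varphi^2n$, we have $\partial(n\cdot\Omega)=O(1)$ and $\partial^2(n\cdot\Omega)=-f\varphi^2+O(1)$.

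Divide the second identity in \eqref{eq:exact} by $f$ and let $f\to\infty$. It follows that $\cH'$ annihilates the signal $\varphi^2$ placed in the body gyroscope channel. Every element of $C_c^\infty(0,T)$ is a difference of two such squares, so $\cH'$ annihilates all of them in that channel. For $v$ supported in $(0,T)$, the first identity in \eqref{eq:exact} then bounds $\|\partial X\|_0$ by a constant times the variation of the other data. This contradicts Lemma~\ref{lem:pulse}, applied to the core alone. \qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

It suffices to treat $y=\xi$. Shrink the set of states to a product of three small connected neighborhoods, and append the constant $1$ to $\Phi$ so that $B=0$. The dynamics \eqref{eq:dyn} are affine in the inputs, with drift $D=\nu\cdot\partial_\xi$. Linear combinations of \eqref{eq:ltv} at different input values give
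\begin{equation}\label{eq:closure}
Z\Phi=A_Z(\xi)\Phi
\end{equation}
for $Z=D$ and for every input vector field $Z$. For the field of an omitted axis, $Z\Phi=0$.

If the omitted axis belongs to $a_B$, $a_T$ or $\omega_T$, the flow of $Z$ preserves both $\xi$ and $\Phi$, which contradicts injectivity. Suppose then that an axis $e$ of $\Omega$ is omitted. We show that $\Phi$ does not depend on $R$, which again contradicts injectivity.

We use the standard spinor description of rotations \citep{Cartan1966}. Identify $x\in\CC^3$ with a traceless $2\times2$ matrix through the Pauli matrices, chosen so that $e$ is diagonal. Let $U\in\SU(2)$ be a local lift of $R^\top$, and let $\sigma$ be its first column. Write $[\sigma,\eta]=\sigma_1\eta_2-\sigma_2\eta_1$, and define $\zeta\in\CC^3$ by
\[
x\cdot\zeta=[\sigma,x\sigma]\qquad\text{for all }x\in\CC^3 .
\]
Then $\zeta=R^\top\zeta_0$ for a constant vector $\zeta_0$. As a function of $\sigma\in\CC^2$, the vector $\zeta$ is quadratic, covers the cone $\zeta\cdot\zeta=0$, and satisfies $e\cdot\zeta=-2\sigma_1\sigma_2$. For $\sigma\ne0$, it spans the kernel of the surjection $x\mapsto x\sigma$.

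\emph{Step 1: the largest spin.} For fixed $\xi$, let $M_\xi$ be the complex span of the entries of $\Phi$, as functions of $(R,\nu)$. Its dimension is bounded. By \eqref{eq:closure}, it is invariant under the fields of $\omega_T$, which generate the right translations of $U$. Finite-dimensional representations of the Lie algebra integrate to $\SU(2)$. Hence the entries of $\Phi$ are combinations of matrix coefficients of $\SU(2)$ of bounded spin, with weights that are smooth in $(\xi,\nu)$.

Let $J$ be the largest spin that occurs, and suppose that $J>0$. Project onto spin $J$ and onto a weight that occurs, and then apply raising operators. This is a polynomial $\Pi$ in the fields of $\omega_T$ such that $\Psi=\Pi\Phi$ is nonzero and consists of highest weight vectors of spin $J$. Its entries are thus homogeneous polynomials of degree $2J$ in $\sigma$.

The operator $\Pi$ commutes with $D$, with the fields of $\Omega$ and $a_B$, and with functions of $\xi$. Therefore $\Psi$ satisfies \eqref{eq:closure} for these fields and is annihilated by the body rotation about $e$.

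The entries of $\Psi$ lie in $M_\xi$. So do those of $\zeta\cdot\partial_\nu\Psi$, because $\zeta\cdot\partial_\nu$ is a complex combination of the fields of $a_T$. The latter entries have degree $2J+2$ in $\sigma$, so they vanish by maximality of $J$. Applying $\zeta\cdot\partial_\nu$ to $D\Psi=A_D\Psi$ then gives the second of the identities
\begin{equation}\label{eq:null}
\zeta\cdot\partial_\nu\Psi=0,\qquad \zeta\cdot\partial_\xi\Psi=0 .
\end{equation}

\emph{Step 2: polynomial form.} By interpolation, $\Psi$ is a linear combination of its values at any $2J+1$ pairwise independent spinors $\sigma$. It is therefore annihilated by the product of the corresponding operators $\zeta\cdot\partial_\xi$. By continuity, this holds for any $2J+1$ vectors of the cone. The cone spans $\CC^3$, so all $\xi$-derivatives of order $2J+1$ vanish. The same holds for $\nu$. Thus $\Psi$ is a polynomial, which we extend to complex arguments.

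By \eqref{eq:null}, $\Psi$ depends only on
\[
(\sigma,\eta,\tau):=(\sigma,\ \xi\sigma,\ \nu\sigma).
\]
It defines a regular function on $\{\sigma\ne0\}\subset\CC^6$. The complement of this set has codimension two, so $\Psi$ is a polynomial in $(\sigma,\eta,\tau)$, homogeneous of degree $2J$.

In these variables $D=\tau\cdot\partial_\eta$, and a body rotation multiplies the three spinors by the same element of $\SU(2)$. Invariance under rotations about $e$ means that each monomial has equal degree in the first and in the second components of the spinors. In particular, $J$ is an integer. The equations \eqref{eq:closure} for $\Psi$ hold at $\eta=\xi\sigma$, for all $\sigma,\tau$ and all $\xi$ in the original real neighborhood.

\emph{Step 3: restriction to $\tau=s\sigma$.} Write $\Psi(\sigma,\eta,s\sigma)=\sum_ks^k\Psi_k(\sigma,\eta)$ and $D_0=\sigma\cdot\partial_\eta$. The drift equation becomes
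\[
D_0\Psi_k=A_D(\xi)\Psi_{k+1}.
\]
We prove by downward induction that $\Psi_k=c_k[\sigma,\eta]^J=c_k(\xi\cdot\zeta)^J$, with $c_k$ a constant vector. This holds for large $k$, where $\Psi_k=0$.

Assume it for $k+1$. Then $D_0\Psi_k=c(\xi)(\xi\cdot\zeta)^J$. Both $D_0\Psi_k$ and $\xi\cdot\zeta$ are annihilated by $\zeta\cdot\partial_\xi$, so $c$ is constant. Averaging over $\SU(2)$ commutes with $D_0$ and fixes $[\sigma,\eta]$. It turns $\Psi_k$ into a multiple of $[\sigma,\eta]^J$, which $D_0$ annihilates. Hence $c=0$.

It follows that $\Psi_k$ is invariant under $\eta\mapsto\eta+t\sigma$. By the codimension argument of Step 2, it is a polynomial in $\sigma$ and $[\sigma,\eta]$. Invariance about $e$ then gives $\Psi_k=p(e\cdot\zeta,\ \xi\cdot\zeta)$, with $p$ homogeneous of degree $J$.

Fix $\xi$ not parallel to $e$, and apply \eqref{eq:closure} to the body rotation $Z$ about $\xi$. We obtain
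\[
\pm\det(e,\xi,\zeta)\,(\partial_1p)(e\cdot\zeta,\xi\cdot\zeta)=A_Z(\xi)\,p(e\cdot\zeta,\xi\cdot\zeta).
\]
Reflect $\zeta$ in the plane spanned by $e$ and $\xi$. This preserves the cone and the right side, and reverses the sign of the left side. Both sides therefore vanish. Since $(e\cdot\zeta,\xi\cdot\zeta)$ covers $\CC^2$, we get $\partial_1p=0$, which completes the induction.

\emph{Step 4: contradiction.} At $\nu=0$ we now have $\Psi=c_0(\xi\cdot\zeta)^J$. The fields of $a_B$ are the partial derivatives in $\nu$. Integrating their equations \eqref{eq:closure} along rays gives $\Psi=G(\xi,\nu)(\xi\cdot\zeta)^J$, with $G$ independent of $\sigma$. By \eqref{eq:null}, $G$ is the constant $c_0$. The drift equation reads
\[
J(\nu\cdot\zeta)(\xi\cdot\zeta)^{J-1}c_0=(\xi\cdot\zeta)^JA_D(\xi)c_0 .
\]
Its right side does not depend on $\nu$, so $c_0=0$ and $\Psi=0$. This contradiction shows that $J=0$, that is, $\Phi$ does not depend on $R$. \qed

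\subsection{Proof of Lemma~\ref{lem:nine}}\label{app:nine}

Let $u=a_T/|a_T|$ and $j=\dot u+\omega_T\times u$. Replace $Q_T$ by $Q_Te^{\psi u_\times}$, for a scalar function $\psi$. This preserves $a_T$, $\xi$ and the body signals. By Rodrigues' formula, it adds to $\omega_T$ the vector
\[
\dot\psi\,u+\sin\psi\,j-(1-\cos\psi)\,u\times j .
\]
The new motion has the same data exactly when
\begin{equation}\label{eq:psi}
\dot\psi=-k_1\sin\psi+k_2(1-\cos\psi),\qquad
k_1=\frac{n\cdot j}{n\cdot u},\quad k_2=\frac{n\cdot(u\times j)}{n\cdot u}.
\end{equation}
Its relative attitude $e^{-\psi u_\times}R$ then solves \eqref{eq:obs9}. By uniqueness, these are all the solutions that start on the stated circle.

The value $\psi=0$ is an equilibrium. For $\psi\in(0,2\pi)$, the variable $\kappa=\cot(\psi/2)$ satisfies $\dot\kappa=k_1\kappa-k_2$. Hence
\[
\kappa(t)=e^{\Theta(t)}\Big(\kappa(0)-\int_0^te^{-\Theta}k_2\,ds\Big),\qquad \Theta(t)=\int_0^tk_1\,ds .
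\]
Since $k_1=\lambda+\frac{d}{dt}\log|n\cdot u|$, condition \eqref{eq:pe9} gives $\Theta(t)\ge\mu t/\delta-O(1)$. Thus $\kappa_*=\int_0^\infty e^{-\Theta}k_2\,ds$ is finite. If $\kappa(0)\ne\kappa_*$, the error $|\hat R-R|=\sqrt8\,(1+\kappa^2)^{-1/2}$ is of exact order $\exp(-\int_0^t\lambda\,ds)$.

The assumptions hold with uniform constants on a neighborhood of the motion, so $\kappa_*$ is bounded there. Initialize $\hat R$ at a point of the circle nearest to the nominal $R(0)$. On a sufficiently small neighborhood, this gives either zero error or $|\kappa(0)|>|\kappa_*|$, which proves (R1). \qed

\begin{remark}
The order $\exp(-\int_0^t\lambda\,ds)$ is optimal for this suite. For small $\psi(0)\ne0$, equation \eqref{eq:psi} gives an arbitrarily close motion with the same data, whose attitude differs by this order.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:ten}}\label{app:ten}

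The formation \eqref{eq:formation} is an equilibrium of the seven-dimensional system. We first compute its linearization $A_*$ at fixed data.

Keep the target motion fixed, and write $R=e^{\theta_\times}$ and $r=Q_T(e_3+x)$. To first order, the condition $b=e_3$ means that $\theta=(-x_2,x_1,\psi)$ for a scalar $\psi$. With $\nabla=\frac{d}{dt}+\Omega_\times$, the body accelerometers and gyroscope impose
\[
\nabla^2x=\theta\times a_B,\qquad (\nabla\theta)_3-(\nabla\theta)_2=0 .
\]
This is a system in the seven coordinates $(x,\dot x,\psi)$. With $s$ in place of $\frac d{dt}$, it reads
\begin{equation}\label{eq:matrix}
\begin{bmatrix}
s^2&-2s&1&0\\
2s&s^2-1&-2s&-\frac12\\
\frac32&2s&s^2-1&0\\
1-s&1&0&s+1
\end{bmatrix}
\begin{bmatrix}x_1\\x_2\\x_3\\\psi\end{bmatrix}=0 .
\end{equation}
The cofactors of the last row are
\[
s^3,\qquad \tfrac12s^4-\tfrac12s^2-\tfrac34,\qquad -s^3-\tfrac32s,\qquad s^6+6s^4+\tfrac{11}2s^2+\tfrac32 .
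\]
Four times the determinant is therefore
\begin{equation}\label{eq:poly}
4s^7+4s^6+24s^5+22s^4+26s^3+20s^2+6s+3 .
\end{equation}
The first column of its Routh array is $4,\ 4,\ 2,\ 10,\ \frac{16}5,\ \frac{13}2,\ \frac{12}{13},\ 3$. All entries are positive, so $A_*$ is Hurwitz.

In a chart $z\in\R^7$ for $(R,\rho,\nu)$, the nonlinear system has the form $\dot z=F(z,d)+G(z,b)\dot b$, with $F$ and $G$ smooth. For two motions near the formation, set
\[
\tilde z=z'-z-G(z',b')(b'-b).
\]
The term in $\dot b'$ cancels upon differentiation:
\[
\dot{\tilde z}=F(z',d')-F(z,d)+\big(G(z',b')-G(z,b)\big)\dot b-\Big(\tfrac d{dt}G(z',b')\Big)(b'-b).
\]
By the mean value formula, $\dot{\tilde z}=\tilde A(t)\tilde z+O(|d'-d|)$. Shrinking $\cU$ in the norm $\|\cdot\|_2$ makes $\sup_t|\tilde A(t)-A_*|$ as small as desired. A quadratic Lyapunov function for $A_*$ then gives uniform exponential stability of $\tilde A$. Variation of constants and $\tilde z=z'-z+O(|d'-d|)$ yield \eqref{eq:iss}. \qed

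\subsection{Proof of Lemma~\ref{lem:eleven}}\label{app:eleven}

\emph{Genericity.} Along \eqref{eq:formation}, we have $S=I$ and the pair $(A,C)$ is constant. An unobservable mode $e^{st}$ would leave $b$, $\Omega_2$ and $\Omega_3$ unchanged to first order. It would satisfy the first three rows of \eqref{eq:matrix}, as well as the rows $(1,0,0,s)$ and $(-s,1,0,1)$, which express $(\nabla\theta)_3=0$ and $(\nabla\theta)_2=0$. The two corresponding determinants are proportional to the odd and even parts of \eqref{eq:poly}. Both $s$ and $-s$ would thus be roots of a Hurwitz polynomial, which is impossible. Hence $\Delta\ne0$ along the formation.

Now $\Delta$ is an analytic function of a finite jet of the motion, on the connected manifold of jets with $r\ne0$ and $b\ne\pm e_1$. Its zero set is therefore nowhere dense. The jets of a given motion lie in a compact subset of this manifold. By compactness, for every $\eta>0$ there is $\mu>0$ such that each of these jets is within $\eta$ of one with $|\Delta|\ge\mu$. Perturbing the motion near each integer time by a small polynomial times a fixed cutoff yields \eqref{eq:pe11}. This proves density. Openness follows from the continuity of $\Delta$.

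\emph{Uniform observability.} Suppose that \eqref{eq:pe11} holds and that the pair along the motion is not uniformly observable with window $\delta$. By the Arzel\`a--Ascoli theorem, there are a limit window and a nonzero solution of $\dot x=Ax$ on it with $Cx\equiv0$. Differentiation gives $C_jx\equiv0$ for all $j$. This contradicts $\Delta\ne0$ at some point of that window.

\emph{Convergence.} Write $Y=\hat Y\exp\varepsilon$ and fix a small $\eta>0$. As long as $|\varepsilon|\le\eta$, the pair evaluated at $\hat Y$ is within $O(\eta)$ of the true pair. Extend it beyond any exit time by freezing $\varepsilon$. It is then uniformly observable, so $p_1I\preceq P\preceq p_2I$ up to the exit time, with constants independent of small $\eta$. On this interval,
\[
\dot\varepsilon=(A-PC^\top C)\varepsilon+O(|\varepsilon|^2),\qquad
\tfrac d{dt}\big(\varepsilon^\top P^{-1}\varepsilon\big)\le-|P^{-1}\varepsilon|^2+O(|\varepsilon|^3).
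\]
For small $\eta$, a sufficiently small initial error therefore never exits and decays exponentially.

All constants are uniform on a neighborhood of the motion, so one initial estimate serves a smaller neighborhood. The observer state and the data stay in a compact subset of an embedded manifold on which the equations are smooth. Extending the equations smoothly from a neighborhood of this subset to the ambient Euclidean space gives (R3). \qed

\subsection{Technical Lemmas}\label{app:tech}

\begin{lemma}[Repeated windows]\label{lem:repeat}
Let $\cU$ be a nonempty open set of motions. There are a motion in $\cU$, disjoint windows $[t_j,t_j+1]$ with $t_j\to\infty$, and a segment $m_*$ on $[0,1]$ such that the motion is a time shift of $m_*$ on each window. Moreover, there are $\ell$ and $\eta>0$ with the following property. If a sequence $v_j\in\mathcal V$ is bounded in every norm and $\|v_j\|_\ell\le\eta$, then replacing the $j$th copy of $m_*$ by $m_*\oplus v_j$, for all $j$, gives a motion in $\cU$.
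\end{lemma}

\begin{proof}
Take $m\in\cU$. By the Arzel\`a--Ascoli theorem, there are times $t_j\ge1$, more than $3$ apart, such that $m(t_j+\cdot)$ converges in $C^\infty[-1,2]$ to some $m_*$. For large $j$, write $m_*=m(t_j+\cdot)\oplus u_j$, where $u_j\to0$. Multiply $u_j$ by a fixed cutoff supported in $(-1,2)$ and equal to one on $[0,1]$. Applying these perturbations for all sufficiently large $j$ gives the required motion. The second assertion follows from the openness of $\cU$.
\end{proof}

\begin{lemma}[Short maneuvers]\label{lem:pulse}
Suppose that a suite does not contain the core or has no body gyroscope. For any segment on $[0,1]$ and any $t_0\in(0,1)$, there are perturbations $v_f$, supported within $1/f$ of $t_0$, such that $\|\partial d\|_0=O(1/f)$ and $\liminf\|\partial X\|_0>0$ as $f\to\infty$.
\end{lemma}

\begin{proof}
For $v=(\alpha,\beta,x,\varpi)$, we have $Q_T(\partial R)Q_B^\top=(\alpha-\beta)_\times$ and
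\begin{align*}
Q_B\,\partial\Omega&=\dot\alpha,& Q_B\,\partial a_B&=\ddot x+\varpi-\alpha\times(\ddot r+w),& Q_B\,\partial\xi&=x-\alpha\times r,\\
Q_T\,\partial\omega_T&=\dot\beta,& Q_T\,\partial a_T&=\varpi-\beta\times w,& Q_B\,\partial\nu&=\dot x-\alpha\times\dot r .
\end{align*}
Fix a nonzero $\varphi\in C_c^\infty(-1,1)$ and put $\varphi_i(t)=\varphi^{(i)}(f(t-t_0))$. Components of $v$ that are not specified below are zero.

If an accelerometer axis with inertial direction $N(t)$ is omitted, take
\[
x=f^{-1}\varphi_1N-2f^{-2}\varphi_0\dot N .
\]
Then $\dot x=\varphi_2N+O(1/f)$ and $\ddot x=f\varphi_3N+O(1/f)$. Set $\varpi=0$ for a body axis and $\varpi=-\ddot x$ for a target axis. The large term is not measured, while $\partial\nu$ is of order one.

If a target gyroscope axis with inertial direction $N(t)$ is omitted, take
\[
\beta=\varphi_2N-f^{-1}\varphi_1\dot N,\qquad \varpi=\beta\times w,\qquad x=-f^{-2}\varphi_0\,N\times w .
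\]
Then $\dot\beta=f\varphi_3N+O(1/f)$ and $\ddot x+\varpi=O(1/f)$, while $\partial R$ is of order one.

If there is no body gyroscope, take $\alpha=\varphi_2\,r$ and $x=f^{-2}\varphi_0\,r\times(\ddot r+w)$. Then $\partial\xi$ and $\partial a_B$ are $O(1/f)$, while $\partial R$ is again of order one.
\end{proof}

The last lemma combines the generalized state realization of \citet{Fliess1990} with the Borsuk--Ulam theorem.

\begin{lemma}[Compactly supported ambiguity]\label{lem:flex}
Let $K=\R\langle x\rangle$, where $x$ is a finite tuple of differential indeterminates. Let $d$ be a finite tuple in $K$, and let $g\in K$ be differentially transcendental over $\R\langle d\rangle$. Consider a smooth curve on a compact interval along which $d$ and $g$ are defined. Each of its $C^\infty$ neighborhoods contains two curves that agree with it near the endpoints, have the same $d$, and have different $g$.
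\end{lemma}

\begin{proof}
Choose a differential transcendence basis $u^a$ of $\R\langle d\rangle$ among the entries of $d$. Complete $(u^a,g)$ to such a basis $u$ of $K$. Let $z$ be an ordinary transcendence basis of $K$ over $\R\langle u\rangle$; it has finite length $N$.

The entries of $x$ and $\dot z$ are algebraic over $\R\langle u\rangle(z)$. Each entry $d_i$ has a lowest derivative, of order $k_i\ge0$, that is algebraic over the field generated by $\R\langle u^a\rangle$ and its lower derivatives. Apply the implicit function theorem to the minimal polynomials. Near any jet of $x$ outside a proper algebraic set, we obtain analytic relations
\begin{equation}\label{eq:realization}
x=F_1(z,u^{[q]}),\qquad \dot z=F_2(z,u^{[q]}),\qquad d_i^{(k_i)}=G_i\big(d_i^{[k_i-1]},(u^a)^{[q]}\big),
\end{equation}
where the first argument of $G_i$ is absent if $k_i=0$.

We next check that $u$ can be prescribed freely. Let $p$ be such that all terms in \eqref{eq:realization} depend only on $x^{[p]}$. Differentiating the first relation by means of the second expresses $x^{[p]}$ as a function of $(z,u^{[q+p]})$. Substituting this expression into the definition of $u$ gives an analytic relation among $(z,u^{[q+p]})$, valid on all nearby jets of $x$. These rational functions are algebraically independent, so they form a submersion outside another proper algebraic set. There, the relation holds identically in its arguments. Consequently, every nearby solution $(z,u)$ of the second equation in \eqref{eq:realization} defines, through the first, a curve $x$ that has the prescribed $u$ and satisfies the third.

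Perturb the given curve slightly near an interior time, so that its jet there avoids both algebraic sets. Restrict it to a short interval $I$ on which the preceding construction applies. Choose linearly independent functions $\varphi_0,\dots,\varphi_N$ that are smooth and supported in the interior of $I$. Add $\sum_ic_i\varphi_i$ to the component $g$ of $u$, and solve for $z$ from the unchanged initial value. This gives curves $x_c$ that tend to the unperturbed curve in $C^\infty(I)$ as $c\to0$.

All these curves have the same $u^a$ and agree near the left end of $I$. By uniqueness in the third equation of \eqref{eq:realization}, they have the same $d$. The final value of $z$ is a continuous map from the sphere $|c|=\epsilon$ in $\R^{N+1}$ to $\R^N$. By the Borsuk--Ulam theorem, it takes the same value at some pair $\pm c$. The curves $x_c$ and $x_{-c}$ then coincide to the right of the supports of the $\varphi_i$, and have different $g$. On that final part of $I$, join their common value to the unperturbed curve with a fixed cutoff. Taking $\epsilon$ small completes the proof.
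\end{proof}

\end{document}
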